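# The Price of Mixing in Local Water Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fresh water poured into a partly full tank inherits the age of that tank, and it can only be thrown away together with the old water. This paper asks what such mixing costs, and how much is recovered by using $m$ tanks. We compare the optimal discounted cost with that of a perishable inventory in which every unit keeps its own age. Let $\kappa=1+c_f/c$, where $c$ and $c_f$ are the unit costs of buying and flushing water. For i.i.d. demand, a deadline on storage time and an age-independent holding cost, the worst-case ratio is exactly $1+\kappa/m$. For i.i.d. demand and any nondecreasing age-dependent health cost, it is exactly $1+\kappa$ for one tank, and $1+\Theta(1/m)$ for $m$ tanks and fixed $\kappa$. For general demand processes with forecasts, and tanks that can also be partly drained, it is $1+\kappa(\ln m+1+o(1))/m$.

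## I. INTRODUCTION

Households with an intermittent water supply keep water in tanks, where its quality falls over time. Mintz, Shen and Aswani [1] model one such tank as a stochastic control problem. Each day the household decides whether to flush the tank and how much water to buy, and it must flush at least every $k$ days. They point out that mixing is what separates this problem from perishable inventory management: old water cannot be removed without removing the fresh water too.

This raises a quantitative question. How much does the household lose because water mixes? It can limit mixing by dividing its water among several containers, but keeping all ages apart may take $k$ of them. We ask how close it can get with $m$ containers, however large $k$ is. Write $J_m$ for the optimal cost with $m$ tanks and $J_\infty$ for the optimal cost without mixing. We call the supremum of $J_m/J_\infty$ the *price of mixing*.

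Our first result determines this price for i.i.d. demand and an age-independent holding cost. It is $1+\kappa(1/m-1/k)$ when $m$ divides $k$, and its supremum over $k$ is $1+\kappa/m$. The upper bound is achieved by flushing on a fixed calendar and buying according to a simulated inventory that lives through a few extra days. For the single tank of [1], the value $1+\kappa$ remains exact over all nondecreasing health costs. Our second result shows that the rate $1/m$ also survives such health costs, although with a large constant.

Our third result shows that the i.i.d. assumption matters. With dependent, nonstationary demand and forecasts, the price is at least $1+\kappa(\ln m+1-o(1))/m$. This is attained asymptotically if tanks can be partly drained.

### A. Water Storage and Reset Control

The model of [1] was developed further by Lee et al. [2], who give sufficient conditions for a threshold policy to be optimal. Both papers optimize a single tank. To our knowledge, neither they nor later work bound its cost against an unmixed inventory or study how the cost depends on the number of tanks.

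### B. Perishable Inventory Management

Our benchmark is the fixed-lifetime model of Nahmias [3] and Fries [4], with voluntary disposal and age-dependent holding costs. Outdating under base-stock policies is bounded in [5], [6], and such policies are asymptotically optimal in several regimes [7]. Balancing policies have constant worst-case ratios [8], [9]. These guarantees restrict the ordering rule while every unit keeps its own age. We restrict the storage instead, and compare two optimal policies. Section IV uses the lattice method of Topkis [10], which was applied to cumulative inventory variables by Zipkin [11] and to perishables by Chen, Pang and Pan [12].

### C. Bucketing and Contract Scheduling

Letting a group of arrivals share one time stamp is familiar from sliding-window algorithms [13]. The constant $(m+1)^{1+1/m}/m$ in Section V is also the optimal acceleration ratio for scheduling one contract algorithm on $m$ processors [14]. We borrow the geometric spacing used there.

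### D. Outline

Section II describes the model and the benchmark. Section III computes the exact price for i.i.d. demand and constant holding cost, and for one tank with any health cost. Section IV treats several tanks with age-dependent health costs. Section V treats general demand processes.

## II. DESCRIPTION OF THE MULTI-TANK MODEL

### A. Stochastic Optimal Control Formulation

There are $m$ tanks, all empty on day $0$. The *date* of a tank is the last day on which it was flushed, initially $0$. Day $n$ proceeds as follows.

- The household flushes any set of tanks completely, discarding a total amount $w_n$. Every tank with date $n-k$ must be flushed.
- It buys $u_n\ge0$ and divides this among the tanks. The total stock is then $y_n$.
- Demand $d_n\ge 0$ arrives. The household draws $s_n=\min\{d_n,y_n\}$ from tanks of its choice.

Water is never moved between tanks. If tank $i$ has date $n-\tau^i_n$ and holds $x^i_{n+1}$ at night, the cost of the day is

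$$c\,u_n+c_f\,w_n+p\,(d_n-s_n)+\sum_{i=1}^m q(\tau_n^i)\,x^i_{n+1}.$$

Here $c>0$ and $c_f\ge0$. The health (or holding) cost $q$ is nonnegative and nondecreasing on $\{0,\dots,k-1\}$. We let $J_m$ be the infimum of the expected total cost, discounted by $\gamma\in(0,1)$, over nonanticipating and possibly randomized policies.

For $m=1$ this is the water model of [1], except that $q$ need not increase strictly. We read the clock after the flush, as in the general reset model of [1] and in [2].

We assume $p\ge c$, since otherwise buying nothing is optimal in every model below. Until Section V, demands are i.i.d. copies of a variable $d$ with $0<\mathbb E d<\infty$.

### B. Benchmark Without Mixing

In the benchmark, every unit has its own age and costs $q(j)$ on the night when its age is $j$. Any units may be discarded in the morning at unit cost $c_f$, and units of age $k$ must be. The benchmark may also leave demand unserved while it has stock. Its optimal cost is $J_\infty$. It can copy any tank policy, so $J_\infty\le J_m$.

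We use the following *replacement principle*. A benchmark policy that lacks $e$ units held by another can buy them fresh and then copy the other, at an extra cost of at most $ce$. Since $p\ge c$, it follows that demand may as well be served whenever there is stock. Removing the oldest water first is also optimal, because it minimizes the stock above every age.

We can therefore label water by the points of $(0,\infty)$ in order of purchase. Let $A_n$ be the total bought through day $n$. Let $B_n$ and $C_n$ be the totals removed just before and just after the demand of day $n$. All three are $0$ for $n<0$. The morning stock is the interval $(B_n,A_n]$, and

$$\max\{C_{n-1},A_{n-k}\}\le B_n\le A_{n-1}\le A_n,\qquad C_n=\min\{A_n,B_n+d_n\}. \tag{1}$$

With $q(-1)=0$, the health cost of night $n$ is

$$\sum_{j=0}^{k-1}\big(q(j)-q(j-1)\big)\,(A_{n-j}-C_n)^+. \tag{2}$$

For tanks the same formula holds, with the last factor replaced by the content of the tanks dated $n-j$ or earlier.

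The benchmark has continuous dynamics and nonnegative continuous costs that are coercive in the purchase. Hence value iteration from zero converges, and an optimal stationary policy exists [15].

Write

$$\langle X\rangle=(1-\gamma)\,\mathbb E\sum_{n\ge0}\gamma^nX_n,\qquad g=(1-\gamma)J_\infty .$$

Summation by parts shows that if two nonnegative sequences have ordered partial sums, then their discounted sums are ordered in the same way. In particular $\langle u\rangle\ge\langle s\rangle+\langle w\rangle$ for every policy.

**Lemma 1.** *An optimal benchmark policy satisfies $y_n\le S^*$ almost surely, where*

$$S^*=\inf\{z\ge0:\ p\,\mathbb P(d>z)<(1-\gamma)c+q(0)\,\mathbb P(d\le z)\}<\infty .$$

*Proof:* Suppose $u_n>0$ and $y_n>S^*$. Choose $0<\delta\le u_n$ with $z=y_n-\delta>S^*$. Buy $\delta$ less, and apply the replacement principle the next morning. The conditional expected cost changes by at most

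$$\delta\,[-c+\gamma c+p\,\mathbb P(d>z)-q(0)\,\mathbb P(d\le z)]<0 .$$

So no purchase raises the stock above $S^*$. ∎

## III. EXACT PRICE FOR INDEPENDENT DEMAND

In this section we design a policy for constant $q$, then treat one tank with arbitrary $q$, and finally prove a matching lower bound.

### A. Design of the Phantom-Day Algorithm

Let $G=\lceil k/m\rceil$. If each tank receives the purchases of $G$ consecutive days, some water loses $G-1$ days of its life. We compensate by following a *virtual* benchmark that experiences $G-1$ extra days after every $k$ real days. Define

$$v(n)=n+(G-1)\lfloor n/k\rfloor,\qquad \varepsilon=\frac{G-1}{k},\qquad \beta=\gamma^{1/(1+\varepsilon)} .$$

Virtual day $v(n)$ has the real demand $d_n$. The other virtual days are *phantom days*, with independently sampled demands.

The virtual system follows an optimal benchmark policy, with one change. On each morning after the first, independently with probability $1-\gamma/\beta$, it discards its stock and restarts that policy. Hats denote virtual quantities.

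> **Algorithm 1: Phantom Days**
> 1. Split $\{0,\dots,k-1\}$ into at most $m$ intervals, called blocks, of at most $G$ days. Assign one tank to each block, and repeat the pattern with period $k$.
> 2. On day $n$, flush the tank of the current block if $n$ is the first day of that block.
> 3. Advance the virtual system to the morning of day $v(n)$. If the real stock is below $\hat y_{v(n)}$, buy the difference and pour it into the tank of the current block.
> 4. Serve demand from the tanks in order of date, oldest first.

The restarts account for the virtual clock running faster than the real one.

**Lemma 2.** *The expected $\beta$-discounted cost of the virtual system is at most $(1+\varepsilon)J_\infty+\varepsilon c_fX$, where $X=\langle A-C\rangle$ under the optimal policy.*

*Proof:* The virtual demands are i.i.d. The first restart time $T$ satisfies $\beta^n\,\mathbb P(T>n)=\gamma^n$, so the days before it cost $J_\infty$ in expectation.

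Also $\beta^{n+1}\mathbb P(T=n+1)=\gamma^n(\beta-\gamma)$. Hence $\rho:=\mathbb E\beta^T=(\beta-\gamma)/(1-\gamma)$, and the first restart costs $\rho c_fX$. By renewal, the total is $(J_\infty+\rho c_fX)/(1-\rho)$.

Bernoulli's inequality gives $1/(1-\rho)=(1-\gamma)/(1-\beta)\le1+\varepsilon$, and so $\rho/(1-\rho)\le\varepsilon$. ∎

**Proposition 1.** *If $q$ is constant, Algorithm 1 costs at most $(1+\kappa\varepsilon)J_\infty$.*

*Proof:* Primes denote quantities of the real tanks, which also remove water in order of purchase. We first show by induction that

$$B'_n\le\hat B_{v(n)},\qquad A'_n\le\hat A_{v(n)},\qquad C'_n\le\hat C_{v(n)}. \tag{3}$$

If no water is flushed on day $n$, then $B'_n=C'_{n-1}\le\hat B_{v(n)}$. Otherwise $B'_n=A'_t$, where $t$ is the last day of the flushed tank's previous block. In that case $n-t\ge k-G+1$ and $\lfloor t/k\rfloor=\lfloor n/k\rfloor-1$, so $v(n)-v(t)\ge k$. By (1), $B'_n\le\hat A_{v(t)}\le\hat B_{v(n)}$. The other two inequalities follow from

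$$A'_n=\max\{A'_{n-1},B'_n+\hat y_{v(n)}\},\qquad C'_n=\min\{A'_n,B'_n+d_n\}.$$

Now compare costs. Lemma 1 gives $\hat y_{v(n)}\le y'_n\le S^*$. The expected holding and shortage cost of a day with stock $y$ is $q(0)\,\mathbb E(y-d)^++p\,\mathbb E(d-y)^+$. This is nonincreasing on $[0,S^*]$, so it is no larger on real day $n$ than on virtual day $v(n)$.

By (3), real purchases through day $n$ are at most virtual purchases through day $v(n)$. Since $s'_j\ge\hat s_{v(j)}$, real discards through day $n$ satisfy

$$B'_n-\sum_{j<n}s'_j\ \le\ \hat B_{v(n)}-\sum_{j<n}\hat s_{v(j)} .$$

The right side is at most the virtual discards plus the phantom demands through day $v(n)$.

Charge virtual day $j$ to the first real day $n$ with $v(n)\ge j$. Since $v(n)\le(1+\varepsilon)n$, we have $\gamma^n\le\beta^j$. The phantom days have total weight $(G-1)\sum_{i\ge1}\gamma^{ik}\le\varepsilon/(1-\gamma)$. By Lemma 2, the real cost is therefore at most

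$$(1+\varepsilon)J_\infty+\varepsilon c_f\Big(X+\frac{\mathbb Ed}{1-\gamma}\Big).$$

Finally, $A_n-C_n\le\sum_{j\le n}(u_j-s_j)$ under the optimal policy. So the term in parentheses is at most $\mathbb E\sum_n\gamma^n(u_n+d_n-s_n)$, which is at most $J_\infty/c$ because $p\ge c$. ∎

### B. One Tank with Arbitrary Health Costs

**Proposition 2.** *For every nondecreasing $q$, some one-tank policy with a fixed fill level and a fixed flushing period costs at most $(1+\kappa)J_\infty$.*

*Proof:* Put $\Gamma_\ell=\sum_{j<\ell}\gamma^j$. Let $\ell\in\{1,\dots,k\}$ minimize $\big(c+\sum_{j<\ell}\gamma^jq(j)\big)/\Gamma_\ell$, and call the minimum $\eta$.

In the benchmark, the purchase and health costs of any unit amount to at least $\eta$ per discounted night in stock. An optimal policy thus has $\eta\langle(y-d)^+\rangle\le g$. It also has $c\langle s\rangle+p\langle d-s\rangle\le g$. Consider the convex function

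$$f(y)=c\,\mathbb Ed+(p-c)\,\mathbb E(d-y)^++\kappa\eta\,\mathbb E(y-d)^+ .$$

By Jensen's inequality, $\bar y=\langle y\rangle$ satisfies $f(\bar y)\le(1+\kappa)g$.

Fill one tank to $\bar y$ each morning and flush it every $\ell$ days. The expected cost of one cycle, including its final flush, is

$$\Gamma_\ell\big[c\,\mathbb Ed+(p-c)\mathbb E(d-\bar y)^+\big]+\Big(c+\gamma^\ell c_f+\sum_{j<\ell}\gamma^jq(j)\Big)\mathbb E(\bar y-d)^+\le\Gamma_\ell f(\bar y).$$

Summing over cycles gives at most $f(\bar y)/(1-\gamma)$. ∎

### C. A Matching Lower Bound

**Proposition 3.** *Let $m<k$. There are i.i.d. instances with $q\equiv0$ along which $\liminf J_m/J_\infty\ge1+\kappa(1/m-1/k)$.*

*Proof:* Let $d=k$ with probability $\delta$ and $d=1$ otherwise, and let $p=c+\kappa c/\delta$. A benchmark that fills to $k$ each day has no shortages and no discards. Hence $g\le c\,\mathbb Ed+(1-\gamma)ck$.

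For any tank policy, $\langle u\rangle\ge\langle s\rangle+\langle w\rangle$ and $\langle d-s\rangle\ge\delta\langle(k-y)^+\rangle$. So $1-\gamma$ times its cost is at least

$$c\,\mathbb Ed+\kappa c\,\langle w+(k-y)^+\rangle. \tag{4}$$

Fix a sample path. Let $D(n)\le n+k$ be the first day by which every tank has been flushed after day $n$. This function is nondecreasing. Let $D_1<D_2<\cdots$ be its values, and let $t_i$ be the first day with $D(t_i)=D_i$.

Some tank is not flushed strictly between $t_i$ and $D_i$. That tank has date $t_i$, because either $t_i=0$ or $D(t_i-1)<D_i$. Consequently each day lies in at most $m$ of the intervals $[t_i,D_i)$.

Put $e_n=w_{n+1}+(k-y_n)^++(d_n-1)\ge0$. The stock of day $t_{i+1}-1$ is consumed or flushed by the morning of day $D_i$. With $\ell_i=D_i-t_i\le k$, this gives

$$\sum_{t_i\le n<D_i}e_n\ \ge\ k-(D_i-t_{i+1}+1)=(t_{i+1}-t_i)+(k-1-\ell_i).$$

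Since $\ell_i$ is an integer at most $k$, we have $k-1-\ell_i\ge-\ell_i/k$. Therefore $\sum_{t_i\le n<D_i}(e_n+1/k)\ge t_{i+1}-t_i$. Summing over all $i$ with $t_i\le N$ yields

$$m\sum_{n<N+k}(e_n+1/k)\ge N+1\qquad\text{for every }N\ge0 .$$

Summation by parts gives $\langle e\rangle+1/k\ge\gamma^{k-1}/m$. Hence

$$\langle w+(k-y)^+\rangle\ge\gamma\,(\gamma^{k-1}/m-1/k-\delta k).$$

Insert this in (4), and let $\gamma\to1$ and $\delta\to0$. ∎

Adding a small enough strictly increasing $q$ cannot lower $J_m$ and changes the benchmark bound arbitrarily little. So the lower bound also holds under the strict monotonicity assumed in [1].

We can now state our first main result.

**Theorem 1.** *Fix $c$, $c_f$ and $1\le m\le k$. Let $P(m,k)$ be the supremum of $J_m/J_\infty$ over $p$, $\gamma$, constant $q$ and i.i.d. demand. Then*

$$1+\kappa\Big(\frac1m-\frac1k\Big)\ \le\ P(m,k)\ \le\ 1+\kappa\,\frac{\lceil k/m\rceil-1}{k}.$$

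*The bounds coincide when $m$ divides $k$, and $\sup_kP(m,k)=1+\kappa/m$. For $m=1$, the last equality still holds when $q$ ranges over all nondecreasing health costs.*

*Proof:* Combine Propositions 1–3 with $J_m\ge J_\infty$ and $\lceil k/m\rceil-1<k/m$. ∎

For example, the values $k=6$, $c=0.25$ and $c_f=0.5$ used in [1] give $\kappa=3$. With constant $q$, the worst-case ratios for $1$, $2$, $3$ and $6$ tanks are then exactly $3.5$, $2$, $1.5$ and $1$.

## IV. AGE-DEPENDENT HEALTH COSTS

When $q$ increases, overstating the age of water is costly even far from the deadline. We therefore divide the water among tanks by volume instead of by date. This requires a bound on the optimal stock that holds on every sample path.

### A. A Bound on the Optimal Stock

Let $z_n=(C_{n-1},A_{n-1},\dots,A_{n-k})$ be the state of the benchmark.

**Lemma 3.** *There is an optimal policy $(A_n,B_n)=\Phi(z_n)$ such that $\Phi$ is coordinatewise nondecreasing and commutes with adding a constant to all coordinates.*

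*Proof:* In the Bellman equation, treat $C_n\in[B_n,\min\{A_n,B_n+d_n\}]$ as a decision made after $d_n$ is seen. Its largest value is optimal, as noted in Section II.

Every constraint bounds a difference of two variables, so the feasible set is a sublattice. By (2), every cost term is a convex function of such a difference, so it is submodular. Submodularity is preserved by sums, expectations, limits and partial minimization over a sublattice [10]. By value iteration, the objective of the Bellman equation is submodular in $(z_n,A_n,B_n)$.

Its minimizers form a nonempty compact lattice. Let $\Phi(z)$ be the least one. If $z\le z'$, submodularity shows that $\Phi(z)\wedge\Phi(z')$ is optimal at $z$, so $\Phi(z)\le\Phi(z')$. Adding a constant to all variables changes neither costs nor constraints. ∎

We use this policy for the rest of the section. Set $q(k)=\infty$, and define

$$L=\min\{j\ge1:\ j\,q(j)\ge c\}\le k,\qquad Y=gL/c,\qquad \bar y=\langle y\rangle .$$

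**Lemma 4.** *We have $\mathbb Ed\le Y/L$, $\ \bar y\le2Y$ and $p\,\mathbb E(d-\bar y)^+\le g$. Hence $p\,\mathbb P(d>z)\le g/(z-2Y)$ for $z>2Y$.*

*Proof:* The first bound follows from $g\ge c\langle s\rangle+p\langle d-s\rangle\ge c\,\mathbb Ed$. For the second,

$$y_n\le u_n+\dots+u_{n-L}+(A_{n-1-L}-C_{n-1})^+ .$$

The last term is at most $L/c$ times the health cost of night $n-1$, and it vanishes if $L=k$. So $\bar y\le(L+1)g/c\le2Y$. The third bound is Jensen's inequality, and the last is Markov's inequality. ∎

**Proposition 4.** *Under $\Phi$, we have $y_n\le45\kappa Y$ for all $n$.*

*Proof:* For $z>6\kappa Y$, Lemma 4 gives $p\,\mathbb P(d>z)<c/(4\kappa L)$ and $\mathbb P(d\le z)\ge5/6$. If $1-\gamma\ge1/(4\kappa L)$ or $q(0)\ge c$, it follows that $S^*\le6\kappa Y$, and Lemma 1 finishes the proof.

Assume that neither holds. Then

$$(1-\gamma)c_f\le\frac{c}{4L},\qquad \gamma^L\ge\frac34,\qquad q(L-1)\le\frac{2c}{L}.$$

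We bound old and young water separately.

*Step 1: $A_{n-L}-B_n\le10\kappa Y$.* Let $R=5\kappa Y$, and suppose that $A_{n-L}-B_n\ge2R+\delta$ in some state, with $\delta>0$. Count days from this one, and define

$$e_j=(\delta-w_1-\dots-w_j)^+,\qquad \sigma=\min\{j\ge1:\ d_0+\dots+d_{j-1}>R\}.$$

Modify the policy by replacing $B_j$ with $B_j+e_j$ for $j<\sigma$, keeping the same purchases. Apply the replacement principle on morning $\sigma$.

If $j<\sigma$ and $e_j>0$, the modified policy still holds at least $R$ units of age at least $L$. If $d_j\le R$, it serves all demand and saves at least $ce_j/L$ in health cost. If $d_j>R$, then $j=\sigma-1$, the extra shortage is at most $e_j$, and the health cost does not rise.

Let $U=\mathbb E\sum_{j<\sigma}\gamma^je_j>0$. By summation by parts, the extra discards and the final replacement together cost at most

$$(1-\gamma)c_fU+\kappa c\,\mathbb E[\gamma^\sigma e_{\sigma-1}].$$

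The definition of $\sigma$ gives $\gamma^\sigma e_{\sigma-1}\le\sum_{j<\sigma}\gamma^je_jd_j/R$, and the right side has mean $U\,\mathbb Ed/R$. The total change in cost is therefore at most

$$U\Big[-\frac cL\,\mathbb P(d\le R)+p\,\mathbb P(d>R)+(1-\gamma)c_f+\frac{\kappa c\,\mathbb Ed}{R}\Big]\le\frac{cU}{L}\Big[-\frac45+\frac13+\frac14+\frac15\Big]<0 .$$

This contradicts optimality.

*Step 2: Comparison with zero demand.* Let $z^0_n$ and $A^0_n$ describe the run of $\Phi$ when all demands are zero, and put $Z=A^0_{L-1}$. Monotonicity gives $z_n\ge z_n^0$ by induction. Thus $A_{L-1}\ge Z$ on every path.

For a bound in the other direction, fix $n$. Let $t=(n-L+1)^+$ and $b=\max\{A_{n-L},B_n\}$. Every coordinate of $z_t$ is at most $b$, and $C_j\le b$ for $j<n$. By Lemma 3 and induction, $z_j\le b+z^0_{j-t}$ and $A_j\le b+A^0_{j-t}$ for $t\le j\le n$. In particular $A_n\le b+Z$. With Step 1, this gives $y_n\le Z+10\kappa Y$.

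*Step 3: $Z\le35\kappa Y$.* Consider a policy that omits the purchase of the labels $(0,Z]$ and treats all other labels as $\Phi$ does. By Step 2, it saves at least $\gamma^LcZ\ge\frac34cZ$.

On days $0,\dots,2L-1$ it serves the remaining demand from an auxiliary stock. This stock is filled to $\bar y$ each morning and discarded on mornings $L$ and $2L$. On morning $2L$ the policy replaces those omitted labels that $\Phi$ still holds. By Step 1, these amount to at most $10\kappa Y$.

By Lemma 4, the expected added costs are bounded as follows.

| Item | Bound |
|---|---|
| Auxiliary purchases | $c(2\bar y+2L\,\mathbb Ed)\le6cY$ |
| Auxiliary discards | $2c_f\bar y\le4c_fY$ |
| Auxiliary health cost | $2L\,q(L-1)\,\bar y\le8cY$ |
| Shortages in the first $2L$ days | $2Lg=2cY$ |
| Replacement | $10\kappa cY$ |

Their sum is at most $26\kappa cY$. Optimality of $\Phi$ gives $\frac34Z\le26\kappa Y$, so $Z\le35\kappa Y$. ∎

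### B. Design of the Equal-Cell Algorithm

Let $m\ge2$ and $\mu=45\kappa Y/(m-1)$. Call the intervals $((i-1)\mu,i\mu]$ *cells*. The algorithm simulates $\Phi$ on the real demands and shifts its labels by an offset $\Lambda_n$, which starts at $0$.

> **Algorithm 2: Equal Cells**
> 1. If $n\in\{L,2L,\dots\}$, raise the offset by the amount in $[2\mu,3\mu)$ that makes $B_n+\Lambda_n$ a multiple of $\mu$.
> 2. Flush and release every tank whose cell lies in $(0,B_n+\Lambda_n]$.
> 3. Buy the new labels up to $A_n+\Lambda_n$, omitting cells that lie in $(0,B_n+\Lambda_n]$. Keep each cell in its own tank, flushed on the day that the cell first receives water.
> 4. Serve demand in order of labels.

Idle tanks are empty and are flushed at no cost.

**Theorem 2.** *For i.i.d. demand, any nondecreasing $q$ and $m\ge2$,*

$$J_m\le\Big(1+\frac{315\,\kappa^2}{m-1}\Big)J_\infty .$$

*Hence, for fixed $\kappa$, the price of mixing over all such instances is $1+\Theta(1/m)$.*

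*Proof:* By Proposition 4, the interval $(B_n+\Lambda_n,A_n+\Lambda_n]$ has length at most $(m-1)\mu$. So $m$ tanks suffice.

Count omitted labels as bought and discarded at once, which only overstates the cost. Then the real trajectory has

$$A'_n=A_n+\Lambda_n,\qquad B'_n=\max\{C'_{n-1},\ \mu\lfloor(B_n+\Lambda_n)/\mu\rfloor\}.$$

By induction,

$$B_n+\Lambda_n-\mu\le B'_n\le B_n+\Lambda_n,\qquad C_n+\Lambda_n-\mu\le C'_n\le C_n+\Lambda_n .$$

Thus $y'_n\ge y_n$, and shortages do not increase. Cumulative purchases and discards each increase by at most $\Lambda_n$. This adds at most $3\kappa c\mu/L$ to the normalized cost $g$.

The cell of a tank dated $n-j$ or earlier lies below $A_{n-j}+\Lambda_{n-j}+\mu$. For $L\le j\le n$ we have $\Lambda_n-\Lambda_{n-j}\ge2\mu$. Taking $j=k$ and using (1) shows that every tank is flushed by its deadline.

For general $j$, the content of those tanks on night $n$ is at most

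$$\big(A_{n-j}-C_n+2\mu-(\Lambda_n-\Lambda_{n-j})\big)^+ .$$

This exceeds the corresponding factor in (2) by at most $2\mu$, and does not exceed it when $j\ge L$. If $L\ge2$, the extra health cost per night is thus at most $2\mu\,q(L-1)\le4c\mu/L$. If $L=1$, then $y'_n=y_n$ on every day, and there is no extra health cost.

Altogether $(1-\gamma)J_m\le g+7\kappa c\mu/L$, which is the stated bound. The lower bound is Proposition 3. ∎

## V. DEPENDENT DEMAND

We now allow any demand process with $0<\mathbb E\sum_n\gamma^nd_n<\infty$, together with forecasts that both systems observe. We also give the tanks *drains*. Any part of a tank may be discarded at unit cost $c_f$, before or after the day's demand, without changing its date.

The benchmark may likewise discard after demand, and $C_n$ now includes those discards. Write $\tilde J_m$ and $\tilde J_\infty$ for the optimal costs.

### A. Design of the Geometric-Cell Algorithm

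The scale of the stock is no longer known in advance, so the cells must adapt to it. Let

$$\zeta=(m+1)^{1/m},\qquad \lambda=\frac{(m+1)^{1+1/m}}{m},$$

so that $\lambda\zeta^{-m}=\lambda-\zeta$. The algorithm follows a given benchmark policy. It keeps marks $a_j$, with $a_j=0$ for $j\le0$, and a current index $i$, initially $0$. Cell $j$ is $(\lambda a_{j-1},\lambda a_j]$ and is kept in tank $j \bmod m$.

> **Algorithm 3: Geometric Cells**
> 1. If $A_n-B_n>\zeta(a_i-B_n)$, increase $i$ by one, set $a_i=A_n$, and flush tank $i\bmod m$.
> 2. Set $\Lambda_n=(\zeta-1)B_n+(\lambda-\zeta)a_i$. Drain and buy so as to hold the labels $(B_n+\Lambda_n,A_n+\Lambda_n]$.
> 3. Serve demand in order of labels. Then drain any remaining labels up to $\lambda C_n$.

**Proposition 5.** *On every sample path, Algorithm 3 costs at most $1+\kappa(\lambda-1)$ times as much as the policy it follows.*

*Proof:* After the first step, $B_n\le a_i\le A_n$ and $A_n-B_n\le\zeta(a_i-B_n)$. Hence

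$$(\lambda-1)B_n\le\Lambda_n\le(\lambda-1)A_n,\qquad A_n+\Lambda_n\le\lambda a_i .$$

For each $j\le i$ we have $a_j-B_n\ge\zeta(a_{j-1}-B_n)$. This is immediate for $j\le0$. For $j\ge1$ it holds when the mark is made, and it is preserved as $B_n$ grows. Applying it $m$ times gives

$$B_n+\Lambda_n=\lambda B_n+\lambda\zeta^{-m}(a_i-B_n)\ge\lambda a_{i-m}.$$

So the required stock lies in the last $m$ cells. The offset is nondecreasing and $B_{n+1}+\Lambda_{n+1}\ge\lambda C_n$, so no removed label is ever needed again.

The cell of a tank dated $t$ or earlier lies below $\lambda A_t$. Since $B_{t+k}\ge A_t$, that cell is no longer needed on morning $t+k$, and the tank can be flushed by its deadline. On night $n$, such tanks together hold at most $\lambda(A_t-C_n)^+$. By (2), the health cost grows by a factor of at most $\lambda$.

The morning stock equals $y_n$, so shortages are unchanged. Cumulative purchases and discards each grow by at most $(\lambda-1)A_n$. This costs at most $\kappa(\lambda-1)$ times the benchmark's purchase cost. ∎

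### B. A Matching Lower Bound

We first record an elementary inequality.

**Lemma 5.** *Let $m\ge4$, $\ \nu=(\ln m)/m^2$ and $\psi(\xi)=\min_{s\ge0}(\nu s+\xi e^{-s})$. Then for all $\alpha>0$,*

$$\alpha+\psi(\alpha)/\alpha\ \ge\ h:=(2\ln m+1)/m .$$

*Proof:* If $\alpha\le\nu$, then $\psi(\alpha)/\alpha=1\ge h$. Otherwise write $\alpha=r(\ln m)/m$ with $r>1/m$. Then $\psi(\alpha)=\nu(1+\ln(rm))$, and the claim becomes $r-1-\ln r\le(r-1)^2\ln m$. The ratio

$$\frac{r-1-\ln r}{(r-1)^2}=\int_0^1\frac{s\,ds}{1+s(r-1)}$$

decreases in $r$. At $r=1/m$ it is at most $\ln m$, because $2\ln m+1\le m$. ∎

**Proposition 6.** *There are instances with $q\equiv0$ in which both $\tilde J_m/\tilde J_\infty$ and $J_m/J_\infty$ are at least*

$$1+\kappa\,\frac{\ln m+1}{m}-O\big(\kappa\, m^{-3/2}\ln^2m\big).$$

*Proof:* In our instance the required stock grows geometrically for an unknown time, and is later consumed just before it expires.

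*The instance.* Let $m\ge4$, $\theta=m^{-1/2}$, $H=m^2$ and $k=Hm+2$. Put $r_t=e^{\theta t/m}$ for $t\ge0$, $\ r_{-1}=0$, and $b_j=e^{\theta j}$. Draw $N\in\{1,\dots,H\}$ with $\mathbb P(N=j)$ proportional to $1/b_j$, and reveal it on morning $Nm+1$. For each $0\le t\le Nm$:

- The demand on day $t$ is independently $r_t$ with probability $\delta$, which we call a spike, and $0$ otherwise.
- The demand on day $t+k-1$ is $r_t-r_{t-1}$.

All other demands are zero. Let $p=c+\kappa c/\delta$.

The benchmark can fill to $r_t$ on each day $t\le Nm$ and then stop buying. It has no shortages or discards, and costs at most $c(1+\delta k)\,\mathbb Eb_N$.

A tank policy may be assumed to buy nothing from day $2k$ on. As in (4), its cost is at least $\gamma^{3k}(c\,\mathbb Eb_N+\kappa c\,\mathbb EW)$, where

$$W=\text{total discards}+\sum_{t\le Nm}(r_t-y_t)^+ .$$

Fix the policy's random choices. Let $\omega_jb_j$ be the value of $W$ on the path with $N=j$ and no spikes, and let $\bar\omega=\frac1H\sum_j\omega_j$. Then $\mathbb EW\ge(1-\delta k)\,\bar\omega\,\mathbb Eb_N$. Since we may take $\gamma$ close to $1$ and $\delta$ close to $0$, it suffices to bound $\bar\omega$ from below.

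*Each date holds little water.* We now consider only paths without spikes. Those with $N\ge j$ agree through day $jm$. Let $F_j$ be the amount discarded before the demand of that day. Call the days $(j-1)m<t\le jm$ *stage $j$*.

For $(j-1)m\le t\le jm$, let $M_j(t)$ be the water poured by day $jm$ into tanks whose date at the time of pouring was at most $t$. When $N=j$, at most $r_t$ of this water is consumed before its deadline. Also, $M_j(t)$ includes all purchases through day $t$. On that path, therefore,

$$y_t+F_{j-1}\le M_j(t)\le r_t+\text{total discards}.$$

For $t$ in stage $j$, put $V_t=M_j(t)-M_j(t-1)$. The two bounds give

$$\frac{V_t}{b_j}\le\alpha_j:=\omega_j-\frac{F_{j-1}}{b_j}+\frac\theta m,\qquad \sum_{t\in\text{stage }j}\frac{V_t}{b_j}\ge1-e^{-\theta}-\omega_j .$$

Here $\alpha_j>0$, since $F_{j-1}\le\omega_jb_j$. Choose numbers $0\le\xi_t\le V_t/b_j$ whose sum over stage $j$ is $(1-e^{-\theta}-\omega_j)^+$, and write this sum as $(e^\theta-1)\rho_j$. Then $1-\theta-\omega_j/\theta\le\rho_j\le1$.

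*Dates cannot all be kept for long.* On the path $N=H$, let $\ell_t$ be the number of days among $m,2m,\dots,Hm$ on which some tank has date $t$. Then $\sum_t\ell_t\le mH$.

Nothing is consumed through day $Hm$. So for $t$ in stage $j$, the water $V_t$ is counted in $F_i$ whenever $i\ge j+\ell_t$. Summing geometric series gives

$$\sum_{i=1}^H\frac{F_{i-1}}{b_i}\ \ge\ \sum_{j=1}^H\sum_{t\in\text{stage }j}\xi_t\,\frac{e^{-\theta\ell_t}-e^{-\theta(H-j)}}{e^\theta-1}\ \ge\ \sum_t\frac{\xi_te^{-\theta\ell_t}}{e^\theta-1}-\frac1{1-e^{-\theta}} .$$

The function $\psi$ is concave with $\psi(0)=0$, and $\xi_t\le\alpha_j$. Hence $\xi_te^{-\theta\ell_t}\ge\xi_t\,\psi(\alpha_j)/\alpha_j-\nu\theta\ell_t$. Using the definition of $\alpha_j$, we obtain

$$\sum_j\omega_j+\frac{H\theta}{m}\ \ge\ \sum_j\Big(\alpha_j+\rho_j\frac{\psi(\alpha_j)}{\alpha_j}\Big)-\nu mH-\frac1{1-e^{-\theta}} .$$

By Lemma 5, the $j$th summand on the right is at least $\rho_jh$. Dividing by $H$ and using the lower bound on $\rho_j$ gives

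$$\Big(1+\frac h\theta\Big)\bar\omega\ \ge\ \frac{\ln m+1}{m}-\theta h-\frac\theta m-\frac1{H(1-e^{-\theta})} .$$

Thus $\bar\omega\ge(\ln m+1)/m-O(m^{-3/2}\ln^2m)$. The tanks were allowed drains and the benchmark discarded nothing, so the bound holds in both models. ∎

**Theorem 3.** *Fix $c$ and $c_f$, and let the tanks have drains. As $m\to\infty$, the supremum of $\tilde J_m/\tilde J_\infty$ over $k$, $p$, $\gamma$, nondecreasing $q$ and demand processes with forecasts is*

$$1+\kappa\,\frac{\ln m+1}{m}+O\big(\kappa\,m^{-3/2}\ln^2m\big).$$

*Proof:* We have $\lambda=1+(\ln m+1)/m+O(m^{-2}\ln^2m)$. Apply Propositions 5 and 6. ∎

## VI. CONCLUSION

We measured the cost of the feature that separates water storage from perishable inventory. Under i.i.d. demand and a constant holding cost, $m$ tanks lose a fraction $\kappa/m$ in the worst case, and a fixed flushing calendar achieves this guarantee. Age-dependent health costs leave the one-tank constant and the rate $1/m$ unchanged. General demand adds a logarithmic factor, which we determined asymptotically for tanks with drains.

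Two questions remain open. We do not know whether the exact value $1+\kappa/m$ extends to increasing $q$ when $m\ge2$; the constant in Theorem 2 was not optimized. For general demand and tanks without drains, we have proved only the lower bound.

## REFERENCES

[1] Y. Mintz, Z.-J. M. Shen, and A. Aswani, "Local water storage control for the developing world," arXiv:1703.07528, 2017.

[2] Y. Lee, Y. Mintz, A. Aswani, Z.-J. M. Shen, and C. Yang, "Optimal policy for inventory management with periodic and controlled resets," arXiv:2209.03571, 2022.

[3] S. Nahmias, "Optimal ordering policies for perishable inventory—II," *Operations Research*, vol. 23, 1975.

[4] B. Fries, "Optimal ordering policy for a perishable commodity with fixed lifetime," *Operations Research*, vol. 23, 1975.

[5] D. Chazan and S. Gal, "A Markovian model for a perishable product inventory," *Management Science*, vol. 23, 1977.

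[6] W. L. Cooper, "Pathwise properties and performance bounds for a perishable inventory system," *Operations Research*, vol. 49, 2001.

[7] J. Bu, X. Gong, and X. Chao, "Asymptotic optimality of base-stock policies for perishable inventory systems," *Management Science*, vol. 69, 2023.

[8] X. Chao, X. Gong, C. Shi, and H. Zhang, "Approximation algorithms for perishable inventory systems," *Operations Research*, vol. 63, 2015.

[9] C. Zhang, T. Ayer, and C. C. White III, "2-approximation algorithms for perishable inventory control when FIFO is an optimal issuing policy," arXiv:1605.01442, 2016.

[10] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[11] P. Zipkin, "On the structure of lost-sales inventory models," *Operations Research*, vol. 56, 2008.

[12] X. Chen, Z. Pang, and L. Pan, "Coordinating inventory control and pricing strategies for perishable products," *Operations Research*, vol. 62, 2014.

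[13] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM Journal on Computing*, vol. 31, 2002.

[14] A. López-Ortiz, S. Angelopoulos, and A. M. Hamel, "Optimal scheduling of contract algorithms for anytime problem-solving," *Journal of Artificial Intelligence Research*, vol. 51, 2014.

[15] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978, ch. 9.
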